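\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Rev}{\operatorname{Rev}}
\newcommand{\Pri}{\operatorname{Pri}}
\newcommand{\Exc}{\operatorname{Exc}}

\title{Limits of Approximate Revenue Maximization\\ for Diffusion Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion auction sells an item in a social network and relies on buyers to
invite their own competitors. Huang, Hao, Fan, Guo and Li showed that, for i.i.d.\
uniform values, a seller with $\rho$ neighbours can earn a $1-1/\rho$ fraction of
Myerson's revenue from the entire network. We study how far this can be improved by
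a dominant-strategy truthful, individually rational auction that knows the value
distribution but not the network or its size. The auction may randomize, pay
rewards and run a deficit.

For networks of depth at most $d$, where $2\le d\le\rho^{0.73}$ and
$\rho\to\infty$, we find the optimal loss with its leading constant. The best ratio
is $1-(2+o(1))(d-1)/\rho^2$ for uniform values. It is $1-(1+o(1))(d-1)/\rho$ for a
class of unbounded distributions that includes the exponential, the normal
conditioned to be nonnegative, and the Pareto with finite mean. Without a depth
restriction, and for large $\rho$, no such auction guarantees more than
$1-\rho^{-5/4}$ in the first case or $1-\rho^{-1/4}$ in the second. In particular,
no mechanism extends the $1-1/\rho$ guarantee to exponential values. The hard
networks are random trees that conceal the leaf at which they will grow next.
\end{abstract}

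\section{Introduction}

A seller's revenue depends on the rules of her auction and on how many buyers take
part. Myerson \cite{myerson} found the best rules for a fixed set of buyers. Bulow
and Klemperer \cite{bk} showed that, for i.i.d.\ regular values, one more buyer in
a second-price auction is worth at least as much as adopting those rules. In a
social network the seller knows only her $\rho$ neighbours. Everyone else must be
invited by a rival, and the auction has to make this worthwhile.

We measure how much revenue these invitations must cost. Following Huang et al.\
\cite{huang}, we compare an auction with $\OPT(n)$, the revenue of Myerson's auction
when all $n$ buyers in the network attend. We express the answer through $\rho$ and
the \emph{market depth}, the largest distance from the seller to a buyer.

\subsection{Diffusion Auctions}

Li, Hao, Zhao and Zhou \cite{idm} introduced the model and the information diffusion
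mechanism (IDM). Li, Hao and Zhao \cite{ic} characterized truthful diffusion
auctions and showed that efficient ones cannot avoid a deficit. Constant-factor
approximation of efficiency without a deficit has also been ruled out for worst-case
values in \cite{xiao}, and under Sybil-proofness in \cite{sybil}. Randomized
diffusion auctions are studied in \cite{pdm}. These impossibility results do not
bound expected revenue under an i.i.d.\ prior.

\subsection{Revenue Bounds in Diffusion Auctions}

Bayesian revenue maximization was taken up in \cite{referral,cwm}. Zhang, Zheng and
Zhao \cite{cwm} proposed the Closest Winner of Myerson's mechanism (\texttt{CWM}),
whose ratio over all networks is $1/2$ for uniform values. They proved that no
truthful auction earns $\OPT(n)$ on every network. That statement is qualitative,
and it is the closest earlier impossibility result we know. They also showed that,
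for each fixed $n$, some truthful auction earns $\OPT(n)$ on all networks with $n$
buyers. Hence no single network can serve as a hard instance.

Huang et al.\ \cite{huang} added a reserve price to IDM. For uniform values their
mechanism \texttt{APX-R} has ratio at least $1-1/\rho$, and at least
$1-1/(\rho\underline k-\underline k+1)$ when each of the seller's sub-markets has
$\underline k$ or more buyers. They extend the reserve price to regular
distributions without proving a ratio. They examine exponential values, normal
values and market depth by simulation.

\subsection{Our Method}

Table~\ref{tab} summarizes our results, Theorems~\ref{thm:depth} and~\ref{thm:any}.
The optimal losses in its first two rows are attained by \texttt{CWM}. The main work
is to prove that no other mechanism does better.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Values & Depth bound & \texttt{APX-R} & Best truthful auction\\
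\midrule
uniform & $2\le d\le\rho^{0.73}$ & $(1+o(1))/\rho$ & $(2+o(1))(d-1)/\rho^2$\\
smooth unbounded & $2\le d\le\rho^{0.73}$ & $1$ & $(1+o(1))(d-1)/\rho$\\
uniform & none & $(1+o(1))/\rho$ & at least $\rho^{-5/4}$\\
smooth unbounded & none & $1$ & at least $\rho^{-1/4}$\\
\bottomrule
\end{tabular}
\caption{Worst-case fraction of $\OPT(n)$ that is lost, for large $\rho$. Smooth
unbounded distributions are specified in Definition~\ref{def:smooth}.}
\label{tab}
\end{table}

A buyer who reports no further neighbours may be hiding a large market. If the
auction serves her normally, it must preserve her utility when she reveals that
market, which costs revenue. The auction can avoid this cost by refusing to serve
her, but it cannot afford to refuse many buyers. So it has to guess which leaves of
the reported tree could grow.

We build trees that grow through many levels and keep this guess difficult at almost
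every level. Offering $d$ fresh leaves at each of $d$ levels takes $d^2$ buyers,
which limits the argument to $d\approx\sqrt\rho$. We pass this barrier by making
each side branch resemble an earlier stage of the growth, so that old branches
remain useful as decoys. For $1/2<\beta<1$, a tree with $n$ leaves then has height
at most about $n^\beta$, and its growing leaf is hidden among at least
$n^{\sin(\pi\beta)-o(1)}$ leaves. The exponent $0.73$ comes from solving
$\sin(\pi\beta)=\beta$.

We use the averaging principle of Yao \cite{yao} and a spine construction in the
style of \cite{lpp}. Our trees are Markov branching trees, whose heights were
analysed by Haas and Miermont \cite{hm}. Caraceni, Curien and Stephenson \cite{ccs}
computed the spread of a different product-form measure on leaves by a law of large
numbers along the spine. Proposition~\ref{prop:spread} is a computation of the same
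kind. We prove all the facts about trees that we need.

\section{Problem Formulation}

A network $G$ is a finite connected graph on the seller $s$ and $n$ buyers, whose
names come from a fixed infinite set. Values are i.i.d.\ from a distribution $F$
with finite mean and a positive continuous density $f$ on $[0,\bar v)$, where
$\bar v\le\infty$. We assume that $F$ is \emph{regular}: the virtual value
$\psi(v)=v-(1-F(v))/f(v)$ is increasing. Let $\hat r=\psi^{-1}(0)$. Uniform values
are scaled to $[0,1]$.

\begin{definition}\label{def:smooth}
$F$ is \emph{smooth unbounded} if $\bar v=\infty$, $f$ is continuously
differentiable and eventually nonincreasing, and
\begin{enumerate}
\item[(i)] $\psi'\ge\alpha$ for some $\alpha\in(0,1]$;
\item[(ii)] for every $\eta>0$, we have $vf(v)\le(1-F(v))^{1-\eta}$ for all large $v$.
\end{enumerate}
\end{definition}

Condition (i) is the strong regularity of \cite{cr}. The definition covers
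exponential distributions, normal distributions conditioned on $[0,\infty)$, and the
Pareto distributions $1-F(v)=(1+v)^{-a}$ with $a>1$.

\subsection{Seller's Problem}

Each buyer reports a bid and a subset of her neighbours, whom she thereby invites.
She is \emph{reached} if a chain of invitations leads to her from $s$. A mechanism
$\mathcal M$ sees only the reports of reached buyers. It gives each of them a
winning probability $x_i$, with $\sum_ix_i\le1$, and an expected payment
$p_i\in\mathbb R$. Her utility is $u_i=v_ix_i-p_i$.

\begin{definition}
$\mathcal M$ is \emph{truthful} if, whatever the others report, a buyer who reports
her value and all her neighbours maximizes her utility, and this utility is
nonnegative.
\end{definition}

Let $\Rev^{\mathcal M}(G)$ be the expected total payment under truthful reports. Let
$\mathcal G(\rho,d)$ consist of the networks of depth at most $d$ in which $s$ has
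$\rho$ neighbours. The best ratio is
\[
R_F(\rho,d)=\sup_{\mathcal M\text{ truthful}}\ \inf_{G\in\mathcal G(\rho,d)}
\frac{\Rev^{\mathcal M}(G)}{\OPT(n)} .
\]
The mechanism may depend on $F$, $\rho$ and $d$. In asymptotic statements $F$ is
fixed.

\section{Theoretical Benchmark}

\subsection{Two Sources of Loss}

Put $\Psi_n=\max\{0,\psi(v_1),\dots,\psi(v_n)\}$. We use the following results of
Myerson \cite{myerson}. With the network and the other values fixed, a truthful
mechanism satisfies
\begin{equation}\label{eq:env}
u_i(t)=u_i(0)+\int_0^tx_i(v)\,dv,\qquad u_i(0)\ge0 .
\end{equation}
Moreover, $\Rev^{\mathcal M}(G)=\E\sum_i[x_i\psi(v_i)-u_i(0)]$ and
$\OPT(n)=\E\Psi_n$. Thus $\OPT(n)$ is nondecreasing. Also $\OPT(n)/n$ is
nonincreasing, because the position of the largest value is uniform and independent
of its size.

Let $\Delta(G)=\OPT(n)-\Rev^{\mathcal M}(G)$. Write $\Psi$ for the maximum of $0$
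and all virtual values in $G$, and $\Psi_{-i}$ for this maximum without $i$. Define
the \emph{priority cost} and the \emph{exclusion cost} of buyer $i$ by
\[
\Pri(G,i)=\E\big[x_i\,(\Psi-\psi(v_i))+u_i(0)\big],\qquad
\Exc(G,i)=\E\big[(1-x_i)(\psi(v_i)-\Psi_{-i})^+\big].
\]
Both are nonnegative.

\begin{lemma}\label{lem:loss}
$\Delta(G)\ge\sum_i\Pri(G,i)$ and $\Delta(G)\ge\sum_i\Exc(G,i)$.
\end{lemma}
\begin{proof}
We have $\Delta(G)=\sum_i\Pri(G,i)+\E[(1-\sum_ix_i)\Psi]$, which gives the first
bound. For the second, $\Psi-\sum_jx_j\psi(v_j)$ is always nonnegative. At most one
buyer $i$ has $\psi(v_i)>\Psi_{-i}$, and then this quantity is at least
$(1-x_i)(\psi(v_i)-\Psi_{-i})$.
\end{proof}

\subsection{Achievable Ratios}

Buyer $j$ is \emph{critical} for $i$ if every chain of invitations to $i$ contains
$j$. This includes $j=i$. In \texttt{CWM} \cite{cwm}, a buyer is a \emph{candidate}
if she bids at least $\hat r$ and outbids every reached buyer for whom she is not
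critical. Ties are broken by name. All candidates are critical for the highest
bidder. The one closest to $s$ wins, and pays the larger of $\hat r$ and the highest
bid she had to beat. No one else pays.

A buyer's report affects neither her price, nor the set of other buyers critical for
her, nor whether those buyers are candidates. She therefore faces a fixed price or
no offer, so \texttt{CWM} is truthful.

\begin{proposition}[Ratio at Bounded Depth]\label{prop:cwm}
Let $\rho,d\ge2$. On $\mathcal G(\rho,d)$, the ratio of \texttt{CWM} is at least
$1-(d-1)/\rho$ for every regular $F$, and at least $1-2(d-1)/\rho^2$ for uniform
values.
\end{proposition}
\begin{proof}
The revenue is the expected virtual value of the winner, and a winner's virtual
value is nonnegative. Condition on the highest bidder $h$ and on $v_h\ge\hat r$. The
other values are then i.i.d. Let $C$ be the set of other buyers critical for $h$, so
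$|C|\le d-1$. If $C$ is empty, $h$ wins. Otherwise $h$ is not a neighbour of $s$,
and $C$ contains at most one such neighbour. Choose a set $B$ of $\rho-1$ neighbours
of $s$ outside $C$. A member of $C$ can win only by outbidding all of $B$. So $h$
loses with probability at most $(d-1)/(\rho+d-2)\le(d-1)/\rho$, which proves the
first claim.

For uniform values, a sale to $j\in C$ loses $2(v_h-v_j)$ in virtual value. Hence
\[
\Delta(G)\le(d-1)\,\E[v_h]\cdot2\int_0^1t^{\rho-1}(1-t)\,dt
=\frac{2(d-1)}{\rho(\rho+1)}\cdot\frac n{n+1}.
\]
There is no loss if $n=\rho$. If $n>\rho$, divide by $\OPT(n)\ge(n-1)/(n+1)$ and use
$n/(n-1)\le(\rho+1)/\rho$.
\end{proof}

For comparison, let $\rho-1$ neighbours of $s$ be leaves, and attach all other
buyers to the remaining neighbour. This network has depth two. With a reserve
$\gamma$ that does not depend on $n$, \texttt{APX-R} earns at most the maximum of
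$\gamma$ and the values of those $\rho-1$ leaves. Let $n\to\infty$. For uniform
values the prescribed reserve is $1/2$, and the limiting ratio is at most
$1-(1-2^{-\rho})/\rho$. For smooth unbounded values it is $0$. With the guarantee of
\cite{huang}, this gives the third column of Table~\ref{tab}.

\section{From Revenue to Hidden Leaves}

From now on $F$ is uniform or smooth unbounded. Put $\delta_F(m)=2/m^2$ in the first
case and $\delta_F(m)=1/m$ in the second.

\subsection{Data Structure}

\begin{definition}
A \emph{ladder} is a random sequence of \emph{rungs} $(H_0,z_0),\dots,(H_J,z_J)$
with finitely many possible outcomes. Each $H_j$ is a tree network, and its
\emph{tip} $z_j$ is a buyer who is a leaf. The tree $H_{j+1}$ arises by adding new
descendants to $z_j$, one of whom is $z_{j+1}$.

Let $w(H,z)$ be the probability that $(H,z)$ is a rung. The \emph{overlap} of the
ladder with a measure $\nu$ on tree networks is
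\[
W=\sum_{(H,z)}\min\{w(H,z),\nu(H)\}.
\]
\end{definition}

Write $|\nu|$ for the total mass of $\nu$. The overlap can greatly exceed $|\nu|$
only if the same tree occurs with many different tips. In all our ladders, a buyer's
name is her position in an ordered tree rooted at $s$. Names thus carry no
information beyond that tree.

\subsection{The Cost of One Rung}

\begin{lemma}[Priority or Exclusion]\label{lem:rung}
Fix $\varepsilon\in(0,1)$ and put $A=m^{\varepsilon/2}$. There are integers
$n=n(m)\ge m\ln m$ with the following property as $m\to\infty$. Let $H$ be a tree
with $m'$ buyers, where $m\le m'\le(1+o(1))m$. Let $G$ be a tree obtained by adding
at least $n$ descendants to a leaf $z$ of $H$. Then, uniformly over truthful
mechanisms,
\[
\Pri(G,z)+A\Exc(H,z)\ge(1-o(1))\,\delta_F(m)\OPT(n).
\]
\end{lemma}
\begin{proof}
Fix all values except that of $z$. Superscripts indicate the network. If $z$ reports
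only her parent in $G$, the mechanism sees the truthful reports of $H$. So
$u_z^G(t)\ge u_z^H(t)$ for all $t$, and \eqref{eq:env} gives
\begin{equation}\label{eq:dom}
u_z^G(0)+\int_0^tx_z^G(v)\,dv\ge\int_0^tx_z^H(v)\,dv .
\end{equation}
Compute $\Psi_n$ from $n$ of the added buyers. Let
$\underline f(v)=\min_{t\le v}f(t)$ and
\[
\omega(v)=\min\{1,\ (\Psi_n-\psi(v))^+\underline f(v)\}.
\]
This function is nonincreasing with values in $[0,1]$. Apply \eqref{eq:dom} to the
initial interval $\{v:\omega(v)>y\}$ and integrate over $y\in(0,1)$. This gives
$u_z^G(0)+\int x_z^G\omega\ge\int x_z^H\omega$. Since
$\omega(v)\le(\Psi-\psi(v))f(v)$ in $G$, it follows that
\[
\Pri(G,z)\ge\E\big[x_z^H\,\omega(v_z)/f(v_z)\big].
\]
Add $A\Exc(H,z)$. The integrand becomes a convex combination of two terms, with
weights $x_z^H$ and $1-x_z^H$, so it is at least their minimum. The minimum vanishes
unless $z$ has the highest value in $H$. Let $v_{(1)}\ge v_{(2)}$ be the two highest
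values in $H$, which are independent of $\Psi_n$. By symmetry,
\[
\Pri(G,z)+A\Exc(H,z)\ge\frac{\E Z}{m'},\qquad
Z=\min\Big\{A\big(\psi(v_{(1)})-\psi(v_{(2)})^+\big)^+,\
\frac{\omega(v_{(1)})}{f(v_{(1)})}\Big\}.
\]

\emph{Case 1: uniform values.} Take $n=\lceil m\ln m\rceil$. Then
$m(1-\Psi_n)\to0$ in probability. Both $m(1-v_{(1)})$ and $m(v_{(1)}-v_{(2)})$
converge in law to standard exponential variables. As $A\to\infty$, the variable
$mZ$ converges in law to twice a standard exponential. Fatou's lemma gives
$\E Z\ge(2-o(1))/m$, and $\OPT(n)\le1$.

\emph{Case 2: smooth unbounded values.} Take the least $n$ with
$\OPT(n)\ge\OPT(m)\ln m$. Since $\OPT(n)/n$ is nonincreasing, we have $n\ge m\ln m$
and $\OPT(n)\le2\OPT(m)\ln m$. Fix $L>1$. With probability $1-o(1)$ over the values
in $H$, all of the following hold:
\begin{itemize}
\item $\psi(v_{(1)})\le\OPT(n)/L$, by Markov's inequality;
\item $\psi(v_{(2)})>0$ and $\underline f(v_{(1)})=f(v_{(1)})$, because
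$v_{(2)}\to\infty$ and $f$ eventually decreases to $0$;
\item $A(\psi(v_{(1)})-\psi(v_{(2)}))$ and $1/f(v_{(1)})$ both exceed $L\OPT(n)$, by
Lemma~\ref{lem:tail} in the Appendix with $\eta=\varepsilon/8$.
\end{itemize}
On this event, $Z/\OPT(n)\ge\min\{L,(\Psi_n/\OPT(n)-1/L)^+\}$. The variables
$\Psi_n/\OPT(n)$ have mean $1$ and are uniformly integrable by Lemma~\ref{lem:tail}.
Letting $m\to\infty$ and then $L\to\infty$ gives $\E Z\ge(1-o(1))\OPT(n)$.
\end{proof}

\subsection{The Cost of a Ladder}

\begin{proposition}[Overlap Forces Loss]\label{prop:red}
Fix $\varepsilon\in(0,1)$ and let $m\to\infty$. Suppose that all trees of a ladder
have between $m$ and $(1+o(1))m$ buyers. Suppose that it has overlap $W$ with a
measure satisfying $|\nu|\le m^{-\varepsilon}$. Then every truthful mechanism has
ratio at most
\[
1-(1-o(1))\,W\delta_F(m)
\]
on some tree of the ladder, or on a last rung with extra leaves attached to its tip.
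The $o(1)$ does not depend on the mechanism.
\end{proposition}
\begin{proof}
We may assume that $\nu$ is supported on trees of the ladder. Take $A$ and $n$ from
Lemma~\ref{lem:rung}, and let $c$ be its lower bound. Form the random network $G$ by
attaching $n$ leaves to $z_J$. For each $j$, it arises from $H_j$ by adding at least
$n$ descendants to $z_j$. The tips are distinct, so Lemmas~\ref{lem:loss}
and~\ref{lem:rung} give
\begin{align*}
\E\Delta(G)&\ge\sum_{(H,z)}w(H,z)\big(c-A\Exc(H,z)\big)^+,\\
A\sum_H\nu(H)\Delta(H)&\ge\sum_{(H,z)}\nu(H)\,A\Exc(H,z).
\end{align*}
The right-hand sides sum to at least $cW$. Let $1-\delta$ be the worst ratio on the
networks in the statement. The left-hand sides sum to at most
\[
\delta\big(\OPT(n+2m)+A|\nu|\OPT(2m)\big)\le(1+o(1))\,\delta\OPT(n),
\]
since $m/n\to0$ and $A|\nu|\to0$. Hence $\delta\ge(1-o(1))W\delta_F(m)$.
\end{proof}

\section{Construction of Hard Networks}

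It remains to obtain a large overlap from few new buyers. In this section trees are
rooted, ordered and binary, with two children at each internal node. The \emph{size}
of a tree is its number of leaves. A \emph{marked tree} $(T,z)$ has a distinguished
leaf $z$.

\subsection{The Growth Process}

Fix $\beta\in(1/2,1)$ and $\sigma\in[0,2\beta-1)$. Put $\theta=\beta-\sigma$ and
$r=\beta+\theta>1$. Define positive numbers $\mu_b$ and $g_a$ by
\[
\sum_{b\ge1}\mu_b\zeta^b=1-(1-\zeta)^\beta,\qquad
\sum_{a\ge1}g_a\zeta^{a-1}=(1-\zeta)^{-\theta}.
\]
Then $\mu$ is a probability distribution (the Sibuya law), $g_1=1$, and
\[
\mu_b\sim c_\beta b^{-1-\beta},\qquad g_a\sim a^{\theta-1}/\Gamma(\theta),
\qquad\text{where }c_\beta=\beta/\Gamma(1-\beta).
\]
The product of the two series is $(1-\zeta)^{-\theta}-(1-\zeta)^\sigma$. So, for
$n\ge2$,
\begin{equation}\label{eq:e}
\sum_{a=1}^{n-1}g_a\mu_{n-a}=g_n(1+e_n),\qquad e_n\ge0,\qquad
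n^\beta e_n\to\frac{\sigma\Gamma(\theta)}{\Gamma(1-\sigma)},
\end{equation}
and $e_n=0$ if $\sigma=0$. Let $Q_n(a)=g_a\mu_{n-a}/(g_n(1+e_n))$ for $1\le a<n$.

We define a law $P_n$ on marked trees of size $n$, and let $\tau_n$ be the law of
the tree with its mark forgotten. Under $P_1$ the tree is a single node. For
$n\ge2$, draw $a$ from $Q_n$. Then independently draw a marked tree from $P_a$ and
an unmarked tree from $\tau_{n-a}$, and join them under a new root in uniformly
random order.

The \emph{growth process} starts with a single node, its tip. At each step it draws
$b$ from $\mu$ and a tree $B$ from $\tau_b$. The tip then receives two children in
uniformly random order: the root of $B$ and a new tip. Let $w_0(T,z)$ be the
probability that the process visits $T$ with tip $z$.

Suppose that the subtrees along the path from the root of $T$ to $z$ have sizes
$n=a_0>a_1>\dots>a_h=1$. Let $B_i$ be the $i$th side tree, of size
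$b_i=a_{i-1}-a_i$. Induction on $h$ gives
\begin{gather*}
w_0(T,z)=\prod_{i=1}^h\tfrac12\mu_{b_i}\tau_{b_i}(B_i),\qquad
P_n(T,z)=\prod_{i=1}^h\tfrac12Q_{a_{i-1}}(a_i)\,\tau_{b_i}(B_i),\\
\tau_n(T)=\prod_{i=1}^h\tfrac12\big(Q_{a_{i-1}}(a_i)+Q_{a_{i-1}}(b_i)\big)
\tau_{b_i}(B_i).
\end{gather*}
The last formula holds because either child of a root may have contained the mark.
Therefore
\begin{equation}\label{eq:ratios}
\frac{\tau_n(T)}{P_n(T,z)}
=\prod_{i=1}^h\Big(1+\frac{g_{b_i}\mu_{a_i}}{g_{a_i}\mu_{b_i}}\Big),\qquad
\frac{w_0(T,z)}{P_n(T,z)}=g_n\prod_{i=1}^h(1+e_{a_{i-1}}).
\end{equation}

\subsection{Basic Properties}

For $0\le\sigma<\beta<1$, define
\begin{align}
M(\beta,\sigma)&=\int_0^\infty\frac{(1+t)^\sigma-1}{t^{1+\beta}}\,dt
=\frac{\sigma\,\Gamma(1-\beta)\Gamma(\beta-\sigma)}{\beta\,\Gamma(1-\sigma)},
\label{eq:M}\\
S(\beta,\sigma)&=\int_0^\infty\frac{(1+t)^\sigma\ln(1+t)}{t^{1+\beta}}\,dt
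=\frac{\partial M}{\partial\sigma}.\nonumber
\end{align}
The closed form follows by integrating by parts and using the Beta integral. Since
$1+t\ge(1+t^r)^{1/r}$, taking $t^r$ as the new variable gives
\begin{equation}\label{eq:I}
I:=\int_0^\infty\frac{(1+t)^\sigma\ln(1+t^r)}{t^{1+\beta}}\,dt
\ \ge\ \frac1rS\Big(\frac\beta r,\frac\sigma r\Big),
\end{equation}
with equality if $\sigma=0$. In that case $S=\pi/(\beta\sin\pi\beta)$ and
$I=\pi/\beta$, so
\begin{equation}\label{eq:sin}
I/S=\sin(\pi\beta)\qquad\text{when }\sigma=0.
\end{equation}

\begin{proposition}[The Tip Is Hidden]\label{prop:spread}
For each $\eta>0$, with $P_n$-probability tending to $1$,
\[
\frac{\tau_n(T)}{P_n(T,z)}\ge n^{I/S-\eta}\qquad\text{and}\qquad
\frac{w_0(T,z)}{P_n(T,z)}\ge n^{\theta-1+M/S-\eta}.
\]
\end{proposition}
\begin{proof}
Write $b=n-a$, $u=b/n$ and $t=b/a$, so that $n/a=1+t$. The asymptotics of $\mu$ and
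$g$ give
\begin{equation}\label{eq:Q}
Q_n(a)\le Cn^{-1-\beta}u^{-1-\beta}(1-u)^{\theta-1}\qquad(1\le a<n).
\end{equation}
With $c_\beta$ in place of $C$, the two sides are asymptotically equal, locally
uniformly in $u\in(0,1)$. Note also that
$u^{-1-\beta}(1-u)^{\theta-1}du=t^{-1-\beta}(1+t)^\sigma dt$.

Consider either of the two choices
\[
y(n,a)=\ln\Big(1+\frac{g_b\mu_a}{g_a\mu_b}\Big),\ \ Y=I;
\qquad\qquad y(n,a)=\ln(1+e_n),\ \ Y=M.
\]
The ratio $g_b/\mu_b$ is asymptotic to a constant times $b^r$, and $r>1$. So in both
cases $0\le y(n,a)\le C(\ln(n/a)+n^{-\beta})$. Moreover,
\begin{equation}\label{eq:drift}
n^\beta\sum_aQ_n(a)\ln\frac na\to c_\beta S,\qquad
n^\beta\sum_aQ_n(a)\,y(n,a)\to c_\beta Y .
\end{equation}
For the second choice of $y$, this is \eqref{eq:e}. The other two sums are Riemann
sums, dominated through \eqref{eq:Q} by those of
$Cu^{-\beta}(1-u)^{\theta/2-1}$.

By \eqref{eq:ratios}, it suffices to show that $\sum_iy(a_{i-1},a_i)\ge\chi\ln n$
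with probability tending to $1$, for each $\chi<Y/S$. This is trivial if $\chi\le0$.
Otherwise choose $\chi'\in(\chi,Y/S)$ and put $\xi=y(n,a)-\chi'\ln(n/a)$. For
$0<\lambda\le\theta/(2\chi')$ we have $e^{-\lambda\xi}\le(n/a)^{\theta/2}$. Taylor's
theorem then gives
\[
e^{-\lambda\xi}\le1-\lambda\xi+\lambda^2\xi^2(n/a)^{\theta/2}.
\]
By \eqref{eq:drift}, the $Q_n$-mean of $\xi$ is asymptotic to a positive multiple of
$n^{-\beta}$. By \eqref{eq:Q} and the bound on $y$, the mean of
$\xi^2(n/a)^{\theta/2}$ is $O(n^{-\beta})$. Thus, for a small fixed $\lambda$, we
have $\sum_aQ_n(a)e^{-\lambda\xi}\le1$ for all large $n$.

Let $\phi_n$ be the $P_n$-expectation of
$\exp\big(-\lambda(\sum_iy(a_{i-1},a_i)-\chi'\ln n)\big)$. Conditioning on $a_1$
gives $\phi_n=\sum_aQ_n(a)e^{-\lambda\xi}\phi_a$. By induction, $\phi_n$ is bounded.
Markov's inequality bounds the failure probability by
$\phi_nn^{-\lambda(\chi'-\chi)}$, which tends to $0$.
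\end{proof}

The next estimate is of the type proved in \cite{hm}.

\begin{lemma}[Height]\label{lem:height}
There is a constant $C$ with
$\tau_n[\operatorname{height}(T)\ge k]\le Cn^2k^{-2/\beta}$ for all $n,k\ge1$.
\end{lemma}
\begin{proof}
A split with $n/3\le a\le2n/3$ has $Q_n$-probability at least a constant times
$n^{-\beta}$. So, for some $c_0\in(0,1)$ and all $n\ge2$,
\[
\sum_aQ_n(a)\big(a^2+(n-a)^2\big)\le n^2(1-c_0n^{-\beta}).
\]
Put $C_1=2/(\beta c_0)$ and $C=C_1^{2/\beta}$. The claim is trivial if $n=1$ or
$k\le C_1n^\beta$. Otherwise, induction on $n$ and a union bound over the two
subtrees give the bound $Cn^2(1-c_0n^{-\beta})(k-1)^{-2/\beta}$. This suffices,
because $(1-1/k)^{2/\beta}\ge1-2/(\beta k)\ge1-c_0n^{-\beta}$.
\end{proof}

\section{Limits on Approximation Guarantees}

\subsection{Networks of Bounded Depth}

Let $\beta^*=0.7364\ldots$ be the root of $\sin(\pi\beta)=\beta$ in $(1/2,1)$.

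\begin{theorem}[Optimal Ratio]\label{thm:depth}
Fix $\beta_0<\beta^*$. As $\rho\to\infty$, uniformly for $2\le d\le\rho^{\beta_0}$,
\[
R_F(\rho,d)=
\begin{cases}
1-(2+o(1))\,(d-1)/\rho^2&\text{if $F$ is uniform,}\\
1-(1+o(1))\,(d-1)/\rho&\text{if $F$ is smooth unbounded.}
\end{cases}
\]
\end{theorem}
\begin{proof}
Proposition~\ref{prop:cwm} shows that these ratios are achievable. For the converse
we apply Proposition~\ref{prop:red} with $m=\rho$. Let $H_0$ be the star with centre
$s$ and $\rho$ leaves. We need a ladder starting at $H_0$ that adds $o(\rho)$ buyers
and has depth at most $d-1$. It must have overlap $(1-o(1))(d-1)$ with a measure of
mass at most $\rho^{-\varepsilon}$. All networks in that proposition then lie in
$\mathcal G(\rho,d)$.

\emph{Case 1: $d\le\rho^{1/3}$.} Put $K=\lceil\sqrt\rho\,\rceil$, and choose $z_0$
uniformly among $K$ fixed leaves. For $j=1,\dots,d-2$, attach $K$ leaves to
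$z_{j-1}$ and choose $z_j$ uniformly among them. This adds $O(\rho^{5/6})$ buyers.
There are $K^j$ possibilities for $H_j$. Each has $K$ possible tips, and each such
rung has probability $K^{-j-1}$. Give each of these trees mass $K^{-j-1}$. Then
$W=d-1$ and $|\nu|=(d-1)/K\le\rho^{-1/6}$.

\emph{Case 2: $d>\rho^{1/3}$.} Take $\sigma=0$, and fix constants with
\[
\max\{\beta_0,1/2\}<\beta<\chi_1<\chi_2<\sin(\pi\beta).
\]
Put $N=\lceil d^{1/\chi_1}\rceil$ and $D=\lceil N^\beta\ln N\rceil=o(d)$. Let
$\Lambda=\sum_{n=2}^Ng_n=\Theta(N^\beta)$. Call a binary tree \emph{admissible} if
its size is in $[2,N]$ and its height is at most $D$.

A \emph{block} is the growth process stopped just before the first step that would
produce an inadmissible tree. It may take no steps. Size and height never decrease,
so a block visits each admissible $(T,z)$ with probability
$w_0(T,z)=g_nP_n(T,z)$, where $n$ is the size of $T$.

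Put $\nu_0(T)=N^{-\chi_2}g_n\tau_n(T)$ on admissible trees, and zero elsewhere. Then
$|\nu_0|\le N^{-\chi_2}\Lambda$. The quantity
$W_0=\sum_{(T,z)}\min\{w_0(T,z),\nu_0(T)\}$ satisfies
\[
W_0\ge\sum_{n=2}^Ng_n\,P_n\Big[\operatorname{height}(T)\le D,\
\frac{\tau_n(T)}{P_n(T,z)}\ge N^{\chi_2}\Big]=(1-o(1))\Lambda .
\]
Indeed, the terms with $n\ge N/\ln N$ account for all but $o(\Lambda)$ of $\Lambda$.
For those $n$ the probability tends to $1$ uniformly, by Lemma~\ref{lem:height},
Proposition~\ref{prop:spread} and \eqref{eq:sin}. The expected number $\ell$ of
steps in a block lies between $W_0$ and $\Lambda$. Hence $\ell\sim W_0\sim\Lambda$.

Now fix a leaf $z_0$ of $H_0$. Run independent blocks in succession, each rooted at
the current tip, and record a rung after every step. Start another block as long as
the tip has depth at most $d-1-D$ and fewer than $k=\lceil d\ln N/\Lambda\rceil$
blocks have been run. Every tree then has depth at most $d-1$. The number of added
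buyers is at most
\[
2Nk=O\big(d^{1+(1-\beta)/\chi_1}\ln d\big)=O(d^{1/\beta})=o(\rho).
\]

Let $\mathcal K$ be the number of blocks run. Wald's identity gives
$\ell\,\E\mathcal K=\E J\le d$. Hence $\Pr[\mathcal K=k]\le d/(\ell k)=o(1)$. If
$\mathcal K<k$, the last tip has depth $1+J>d-1-D$. Therefore
$\ell\,\E\mathcal K=(1-o(1))d$.

Let $\gamma_t(H',z')$ be the probability that block $t$ is run and starts from
$(H',z')$. Define
\[
\nu(H)=\sum\gamma_t(H',z')\,\nu_0(T),
\]
summing over all $t,H',z'$ and admissible $T$ for which rooting $T$ at $z'$ turns
$H'$ into $H$. A rung occurs at most once. So $w(H,z)$ is at least
$\sum\gamma_t(H',z')w_0(T,z)$, summed over the same terms with $z$ a leaf of $T$.
The minimum of two sums is at least the sum of the termwise minima. Thus
\[
W\ge W_0\,\E\mathcal K=(1-o(1))d,\qquad
|\nu|=|\nu_0|\,\E\mathcal K\le(1+o(1))\,d^{1-\chi_2/\chi_1}.
\]
As $d>\rho^{1/3}$, the last quantity is at most $\rho^{-\varepsilon}$ for a fixed
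$\varepsilon>0$.
\end{proof}

\subsection{Networks of Arbitrary Depth}

Without a depth bound, we no longer need almost every rung to contribute. Taking
$\sigma>0$ directs $\nu$ towards the rungs whose tip is unusually well hidden, and
gives a larger overlap. The result also allows a lower bound $\underline k$ on the
sub-market sizes, as in \cite{huang}. In a tree, the sub-markets are the components
left when $s$ is deleted.

\begin{theorem}[Limit of Every Truthful Auction]\label{thm:any}
Let $F$ be uniform or smooth unbounded, and let $m=\rho\underline k$ be sufficiently
large. For every truthful mechanism there is a tree with $\rho$ sub-markets, each of
at least $\underline k$ buyers, on which its ratio is at most
\[
1-m^{-5/4}\quad\text{if $F$ is uniform},\qquad
1-m^{-1/4}\quad\text{if $F$ is smooth unbounded}.
\]
\end{theorem}
\begin{proof}
Take $\beta=4/5$ and $\sigma=4/15$, so that $\theta=8/15$ and $r=4/3$. The
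evaluation in Appendix~\ref{app:num} gives $\theta+M/S>0.759$ and $I/S>0.77$. By
Proposition~\ref{prop:spread}, for all large $n$, the inequalities
\[
w_0(T,z)\ge n^{-0.242}P_n(T,z),\qquad \tau_n(T)\ge n^{0.758}P_n(T,z)
\]
hold together with $P_n$-probability at least $1/2$.

Let $H_0$ consist of $\rho$ paths of $\underline k$ buyers attached to $s$, and fix
a buyer $z_0$ who is a leaf. Put $N=\lfloor m/\ln m\rfloor$. Run the growth process
at $z_0$, and stop just before its size would exceed $N$. This ladder adds at most
$2N=o(m)$ buyers. For each $T$ of size $n\le N$, give the corresponding network mass
$N^{-1.001}\tau_n(T)$. Then $|\nu|=N^{-0.001}$, and
\[
W\ge\sum_{N/2\le n\le N}\tfrac12\min\{n^{-0.242},\,N^{-1.001}n^{0.758}\}
\ge\tfrac18N^{0.757}.
\]
This exceeds $2m^{3/4}$ for large $m$. Proposition~\ref{prop:red} completes the
proof.
\end{proof}

\section{Conclusions and Discussion}

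We have determined what each level of market depth costs, up to depth $\rho^{0.73}$.
Asymptotically, each level after the first costs a $2/\rho^2$ fraction of the
benchmark for uniform values, and a $1/\rho$ fraction for smooth unbounded values.
In this range, rewards, randomization and exclusion cannot improve the leading term
of the loss of \texttt{CWM}.

On arbitrary networks with uniform values, the loss $1/\rho$ of \texttt{APX-R}
cannot be reduced by more than a factor $\rho^{1/4}$. With smooth unbounded values,
the ratio $1-1/\rho$ is achievable at depth two, and impossible from depth three
onwards when $\rho$ is large.

We do not determine the order of the optimal loss for $d\ge\rho^{\beta^*}$, and we
do not claim that the exponents $\beta^*$, $5/4$ and $1/4$ are optimal. The results
for unbounded distributions use the whole tail, so they do not apply after
truncation at a fixed value.

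\appendix

\section{Tail Estimates}

\begin{lemma}\label{lem:tail}
Let $F$ be smooth unbounded. Then $\OPT(m)\to\infty$, and the variables
$\Psi_m/\OPT(m)$ are uniformly integrable. For each $\eta\in(0,1/2)$, the two
highest of $m$ values satisfy, with probability tending to $1$,
\[
\psi(v_{(1)})-\psi(v_{(2)})\ge m^{-2\eta}\OPT(m),\qquad
1/f(v_{(1)})\ge m^{1-2\eta}\OPT(m).
\]
\end{lemma}
\begin{proof}
Let $V(q)=F^{-1}(1-q)$. Condition (i) gives $\alpha v/2\le\psi(v)\le v$ for large
$v$. Together with (ii), this shows that for small $q$,
\begin{equation}\label{eq:el}
q^\eta\le\frac{d\ln V}{d\ln(1/q)}=\frac{q}{Vf(V)}=1-\frac{\psi(V)}V
\le1-\frac\alpha2 .
\end{equation}
Put $q_i=1-F(v_{(i)})$. For large $m$ we obtain
\[
\OPT(m)\ge(1-e^{-1})\tfrac\alpha2V(1/m),\qquad
\Psi_m\le V(1/m)\max\{1,(mq_1)^{\alpha/2-1}\}.
\]
Since $\Pr[mq_1\le t]\le t$, the variable $\Psi_m/V(1/m)$ is stochastically
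dominated by $U^{\alpha/2-1}$, with $U$ uniform on $(0,1)$. The latter is
integrable. This proves uniform integrability and $\OPT(m)=\Theta(V(1/m))\to\infty$.

The pair $(mq_1,mq_2)$ converges in law to $(E_1,E_1+E_2)$, where $E_1,E_2$ are
independent standard exponential variables. With probability tending to $1$,
\eqref{eq:el} gives
\[
v_{(2)}\ge\frac{V(1/m)}{\max\{1,mq_2\}},\qquad
v_{(1)}-v_{(2)}\ge v_{(2)}\,q_1^\eta\ln\frac{q_2}{q_1},\qquad
\frac1{f(v_{(1)})}\ge v_{(1)}\,q_1^{\eta-1}.
\]
Both claims follow, using $\psi'\ge\alpha$ for the first.
\end{proof}

\section{Constants in Theorem~\ref{thm:any}}\label{app:num}

Logarithmic differentiation of \eqref{eq:M} gives
\[
\frac SM=\frac1\sigma+\frac{\Gamma'}{\Gamma}(1-\sigma)
-\frac{\Gamma'}{\Gamma}(\beta-\sigma).
\]
The values needed are, to four decimal places:
\begin{center}
\begin{tabular}{lccccc}
\toprule
$t$ & $1/5$ & $2/5$ & $8/15$ & $11/15$ & $4/5$\\
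\midrule
$\Gamma(t)$ & $4.5908$ & $2.2182$ & $1.6646$ & $1.2482$ & $1.1642$\\
$\Gamma'(t)/\Gamma(t)$ & & $-2.5614$ & $-1.8078$ & $-1.1290$ & $-0.9650$\\
\bottomrule
\end{tabular}
\end{center}
At $(\beta,\sigma)=(4/5,4/15)$ they give $M<2.042$ and $S/M<4.43$. Hence $S<9.047$
and $\theta+M/S>8/15+1/4.43>0.759$. At $(3/5,1/5)$ they give $M>1.4085$ and
$S/M>6.596$, so $S(3/5,1/5)>9.29$. By \eqref{eq:I},
$I/S>\frac34\cdot9.29/9.047>0.77$.

\end{document}
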